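# Query Optimal Exact Recovery of Matrices and Polynomial Operators from Arbitrary Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bounded-precision forward and adjoint queries are needed to identify an unknown operator from a known finite family $\mathcal F$. For matrices, Amsel et al. showed that the answer is about $\sqrt{\log|\mathcal F|}$ for the worst family of a given size. They asked for an analogue of VC theory that gives the answer for *each* family. We provide one for exact recovery, for both linear and nonlinear operators.

For every family of polynomial operators of degree $p$, the pigeonhole lower bound is tight up to a factor $O(p\log\log|\mathcal F|)$, and non-adaptive random queries attain it. We also bound the complexity by a growth function, nearly tightly for families closed under restriction. For matrices we identify the hard subfamilies: up to logarithmic factors, a family is hard exactly when many of its members differ only within one small block, in some pair of bases. This last result rests on a new inverse theorem for matrix-vector products, which we derive from the polynomial Freiman–Ruzsa theorem.

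## 1 Introduction

Operator learning builds a surrogate for an expensive map, such as the solution operator of a differential equation, from evaluations of that map [BT24]. Each evaluation runs a numerical solver, so the number of evaluations often dominates the cost. Many solvers can also apply the adjoint of the linearized operator, and such data is increasingly used in training [OCVG22].

Classical learning theory predicts this cost poorly. Its bounds charge about one sample per parameter, whereas here one sample is an entire vector and may reveal many parameters at once. How many it reveals depends on the hypothesis class. Our goal is to determine this for every class.

### 1.1 From Operator Learning to Exact Recovery

An *operator* is a map $A:\mathbb K^n\to\mathbb K^n$, over a field $\mathbb K$, whose coordinates are polynomials of degree at most $p$. Matrices are the linear case, with $p=1$. A *query* is a pair $z=(x,y)$, and its response is
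$$r_A(z)=\big(A(x),\ \nabla A(x)^{\mathsf T}y\big),$$
where $\nabla A$ is the Jacobian. For a matrix, this is the pair of matrix-vector products (matvecs) $Ax$ and $A^{\mathsf T}y$.

**Problem 1.** *Given a finite family $\mathcal F$ and query access to an unknown $A\in\mathcal F$, output $A$ with probability at least $2/3$.*

Let $Q(\mathcal F)$ be the least number of queries with which a randomized adaptive algorithm solves Problem 1. We assume $n\ge2$ and $|\mathcal F|\ge4$.

As Amsel et al. [Ams+25a] observe, one query of unlimited precision solves the problem, so precision must be bounded. We use two models.

- **Sign model.** This is the model of [Ams+25a]. The family consists of real matrices, and queries have entries in $\{-1,0,1\}$. A *random query* is uniform on $\{\pm1\}^{2n}$.
- **Modular model.** Here $\mathbb K=\mathbb F_P$ for a prime $P$, all queries are allowed, and a random query is uniform. We assume $P>2p$ unless the operators are matrices.

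The modular model captures fixed-point arithmetic. Suppose coefficients and queries are integers, and $P$ exceeds twice the magnitude of every coefficient and response entry. Then reduction modulo $P$ loses nothing. Conversely, a modular query can be made as an integer query with $\lceil\log P\rceil$-bit entries.

### 1.2 Prior Work

Matvec algorithms are known for many particular families, including low-rank, banded, Toeplitz and hierarchical matrices; see [HT23]. For general finite families, [Ams+25a] prove $Q(\mathcal F)=O(\sqrt{\log|\mathcal F|})$ with an adaptive algorithm, and exhibit a family for which this is nearly tight. Their full paper [Ams+25b] extends the bound to Frobenius norm approximation. These bounds depend only on $|\mathcal F|$. For binary diagonal matrices they give $\sqrt n$, although one query suffices.

The closest family-by-family result is due to Musco and Ramesh [MR26]. They show that the complexity of recovering a matrix with a fixed sparsity pattern is the degeneracy of that pattern, up to a factor of two.

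Exact learning has general characterizations, such as the extended teaching dimension [Heg95]. They leave a gap of about $\log|\mathcal F|$, which here exceeds the whole query complexity. Montealegre et al. [MPRT20] reconstruct graphs from hereditary classes using a quantity like the growth rate defined below. Their protocol hashes each row independently, which a matvec cannot do.

### 1.3 Beyond Worst-Case Families

The lower bounds of [Ams+25a] count possible responses. We first put that argument in its most general form. For $S\subseteq\mathcal F$, let $R(S)$ be the largest number of distinct responses that members of $S$ give to a single query.

**Definition 1.** The *counting dimension* of $\mathcal F$ is
$$\kappa(\mathcal F)=\max_{S\subseteq\mathcal F,\ |S|\ge2}\frac{\log|S|}{\log R(S)}.$$

The pigeonhole principle gives $Q(\mathcal F)\ge\kappa(\mathcal F)-1$. In other query models this bound can be exponentially weak. For $N$ point functions with membership queries, it gives $\log N$ when the truth is $\Theta(N)$. We ask whether it is tight for operators, and which subfamilies have few responses.

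For matrices, there is one evident way to have few responses. Let $U$ be the span of the columns of all differences $B-B'$ with $B,B'\in S$, and let $V$ be the span of their rows. In suitable bases, the members of $S$ agree outside a $\dim U\times\dim V$ block. Call $w(S)=\dim U+\dim V$ the *width* of $S$.

**Definition 2.** The *block density* of a matrix family is
$$\rho(\mathcal F)=\max_{S\subseteq\mathcal F,\ |S|\ge2}\frac{\log|S|}{w(S)}.$$

Our last parameter is the easiest to estimate. For a set $I$ of input and output coordinates, let $A|_I$ be $A$ with all other inputs and outputs set to zero.

**Definition 3.** The *growth rate* of $\mathcal F$ is
$$\gamma(\mathcal F)=\max_{I\ne\emptyset}\frac{\log\big|\{A|_I:A\in\mathcal F\}\big|}{|I|}.$$
The family is *hereditary* if $A|_I\in\mathcal F$ for all $A\in\mathcal F$ and all $I$.

### 1.4 Our Contributions

Our main result is that dense blocks are the only obstruction to matrix recovery.

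**Theorem 1.** *Let $\mathcal F$ be any finite family of matrices, in the sign model or over $\mathbb F_2$. Then*
$$O\big((1+\rho(\mathcal F))\log\log|\mathcal F|\big)$$
*non-adaptive random queries solve Problem 1. Conversely, $Q(\mathcal F)\ge\rho(\mathcal F)/b-1$. Here $b=1$ over $\mathbb F_2$, and $b=\log(2nM+1)$ in the sign model if all entries are integers in $[-M,M]$.*

The upper bound does not depend on $n$ or on the precision of the entries. Over $\mathbb F_2$, the factor $\log\log|\mathcal F|$ cannot be removed, even with adaptivity (Theorem 5). The proof uses the following inverse theorem, in which $H$ is Shannon entropy and $I(\cdot\,;\cdot)$ is mutual information.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $A$ be a random matrix over $\mathbb R$ or $\mathbb F_2$ that takes finitely many values. Let $u$ be an independent uniform vector in $\{\pm1\}^n$ or $\mathbb F_2^n$, respectively, and put $\eta=H(Au\mid u)$. Then there are a random variable $D$ and a subspace $W$ determined by $D$ such that*
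$$I(A;D)\le C\eta,\qquad \mathbb E\dim W\le C\eta,$$
*and $D$ determines every column of $A$ modulo $W$.*

In words, if a random matvec has entropy $\eta$, then $O(\eta)$ bits of advice confine all remaining uncertainty to $O(\eta)$ output directions.

The next two theorems cover nonlinear operators.

**Theorem 3.** *For every finite family in the modular model,*
$$\kappa(\mathcal F)-1\le Q(\mathcal F)\le O\big(p\,\kappa(\mathcal F)\log\log|\mathcal F|\big),$$
*and non-adaptive random queries achieve the upper bound.*

Thus no active learning strategy, for any family, improves on i.i.d. data by more than a factor $O(p\log\log|\mathcal F|)$.

**Theorem 4.** *In the modular model with $P>2p$,*
$$O\big(p^2(\gamma(\mathcal F)+\log n)\log\log|\mathcal F|\big)$$
*non-adaptive random queries solve Problem 1. If $\mathcal F$ is hereditary, then $Q(\mathcal F)\ge\gamma(\mathcal F)/\log P-1$.*

**Examples.** For matrices, $\rho\le\gamma$. Indeed, a vector in $U$ is determined by a fixed set of $\dim U$ coordinates, and likewise for $V$. So a member of $S$ is determined by one $\dim U\times\dim V$ submatrix. This makes the theorems easy to apply.

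- *Sparsity patterns.* For the binary matrices supported on a fixed pattern, $\rho=\gamma$ is the largest ratio of edges to vertices in a subgraph of the pattern. This is within a factor of two of the degeneracy used in [MR26].
- *Thresholded low-rank matrices.* Sign matrices with entries $\operatorname{sign}\langle a_i,b_j\rangle$, for unknown $a_i,b_j\in\mathbb R^k$, have $\gamma=O(k\log n)$ by Warren's bound on sign patterns [War68]. They can be dense and of full rank, yet $O(k\log^2n)$ queries recover them.
- *Graphs.* Take any graph class that is closed under induced subgraphs and has $2^{O(m\log m)}$ labeled members on $m$ vertices. Its adjacency matrices are recovered with $O(\log^2n)$ queries.
- *Solution operators.* For invertible matrices,
$$B^{-1}-B_0^{-1}=-B_0^{-1}(B-B_0)B^{-1}=-B^{-1}(B-B_0)B_0^{-1}.$$
So inversion preserves width. A family of discretized differential operators and its family of solution operators have the same block density.
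- *Networks.* Operators $x\mapsto W_2\,\sigma(W_1x)$ with $k$ hidden units and a fixed activation $\sigma$ of degree $p$ have $\gamma\le k\log P$. Up to logarithmic factors, $p^2k$ queries suffice, although there are $2nk$ parameters.

**Remark 1.** Our results concern exact recovery, and we make no claim about agnostic approximation. As in [Ams+25a], we count queries and ignore running time. The absolute constants in Theorems 1 and 2 are very large.

## 2 Preliminaries

**Notation.** Logarithms are base 2, and all random variables take finitely many values. Freshly drawn query vectors are independent of everything drawn before. For a random operator $A$ and a random query $z$, put
$$h(A)=H(r_A(z)\mid z).$$
We write $X\bmod W$ for the image of $X$ in the quotient by $W$. For a matrix, this is applied to each column.

In both models, two distinct operators give the same response to a random query with probability at most $1/2$. This is Freivalds' test for matrices (see [Ams+25a, Claim 1]) and the Schwartz–Zippel lemma for polynomials.

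### 2.1 Small Doubling

The *Ruzsa distance* between random variables $X,Y$ in an abelian group is
$$d[X;Y]=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$
where $X',Y'$ are independent copies of $X,Y$. It is nonnegative and symmetric, and it obeys the triangle inequality [Tao10]. Clearly $d[X;X]\le H(X)$.

For every homomorphism $\pi$,
$$H(\pi X)\le H(\pi Y)+2d[X;Y].\tag{1}$$
To see this, take $X,Y$ independent and write $H(X-Y)=H(\pi X-\pi Y)+H(X-Y\mid\pi X-\pi Y)$. The first term is at least $H(\pi X)$. The second is at least each of $H(X\mid\pi X)$ and $H(Y\mid\pi Y)$, and hence at least their average.

We use four published results. Write $d=d[X;X]$, and let $U_S$ be uniform on $S$. All implied constants are absolute.

- **(F1)** If $X$ lies in $\mathbb F_2^k$, some subspace $W$ has $d[X;U_W]=O(d)$ [GGMT25, Theorem 1.8].
- **(F2)** If $S\subset\mathbb Z^k$ is finite and $|S+S|\le K|S|$, some $S'\subseteq S$ has $|S'|\ge K^{-O(1)}|S|$ and affine dimension $O(\log K)$ [GGMT25, Theorem 1.3].
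- **(F3)** In any abelian group, some finite nonempty $S$ has $d[X;U_S]=O(d+1)$ and $|S-S|\le2^{O(d+1)}|S|$ [GMT25, Proposition 1.2].
- **(F4)** There is an absolute $\varepsilon_0>0$ such that, if $d\le\varepsilon_0$, some finite subgroup $G$ has $d[X;U_G]=O(d)$ [GMT25, Theorem 1.3].

The first two are the polynomial Freiman–Ruzsa theorem and its weak form over the integers. We combine them as follows.

**Claim 1.** *There is an absolute constant $C_0$ such that every random vector $X$ over $\mathbb R$ or $\mathbb F_2$ admits a subspace $W$ with*
$$\dim W\le C_0H(X),\qquad H(X\bmod W)\le C_0\,d[X;X].$$

*Proof.* Over $\mathbb F_2$, take $W$ from (F1). Applying (1) to the quotient map gives $H(X\bmod W)=O(d)$. Applying it to the identity gives $\dim W=H(U_W)\le H(X)+O(d)$.

Over $\mathbb R$, work in the group generated by the values of $X$, which is isomorphic to some $\mathbb Z^k$. If $d\le\varepsilon_0$, the subgroup in (F4) is trivial. Then $H(X)=O(d)$, and we take $W=\{0\}$.

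Otherwise take $S$ from (F3). The Plünnecke–Ruzsa inequality gives $|S+S|\le2^{O(d)}|S|$. Take $S'$ from (F2), and let $W$ be the real span of $S'-S'$, so that $\dim W=O(d)$. The set $S+S'$ contains disjoint translates of $S'$, one for each coset of $W$ that meets $S$. So at most $|S+S|/|S'|\le2^{O(d)}$ cosets meet $S$. Hence $H(U_S\bmod W)=O(d)$, and (1) transfers this bound to $X$. ∎

### 2.2 Warm-Up: From Entropy to Recovery

All of our upper bounds use the same algorithm. It issues random queries and returns a candidate consistent with the responses.

The choice among consistent candidates matters. Matrices of rank at most one over $\mathbb F_2$ have $\rho\le1$. Yet when $A=0$, some nonzero member is consistent with any $n-1$ queries. We therefore rank the candidates in advance by peeling, as in the degeneracy ordering of a graph.

> **Algorithm 1** Ordered Recovery
>
> **Input:** Finite family $\mathcal F$, budget $q$, query access to $A\in\mathcal F$.
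>
> 1. Set $S\leftarrow\mathcal F$.
> 2. For $i=|\mathcal F|,\dots,1$: let $B_i\in S$ maximize the probability that $q$ random queries distinguish it from every other member of $S$, and remove $B_i$ from $S$. (This step makes no queries to $A$.)
> 3. Issue $q$ independent random queries to $A$.
> 4. Return the $B_i$ of smallest index that is consistent with all responses.

**Claim 2.** *Let $\lambda\ge1$, and suppose that every random element $A$ of $\mathcal F$ satisfies*
$$H(A)\le\lambda\,(h(A)+1).\tag{2}$$
*Then Algorithm 1 solves Problem 1 with $q=O(\lambda\log\log|\mathcal F|)$.*

*Proof.* Fix a nonempty $S\subseteq\mathcal F$ and let $A$ be uniform on $S$. Let $S_t$ be the set of members of $S$ consistent with the first $t$ queries. Given those queries and their responses, $A$ is uniform on $S_t$.

Put $H_t=\mathbb E\log|S_t|$. The difference $H_t-H_{t+1}$ is the conditional entropy of the next response. Applying (2) to each posterior shows that this is at least $H_t/\lambda-1$. Therefore
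$$H_{t+1}-\lambda\le(1-1/\lambda)(H_t-\lambda).$$
For $t=\lceil\lambda\ln\log|\mathcal F|\rceil$, we get $H_t\le2\lambda$. By Markov's inequality, $|S_t|\le2^{12\lambda}$ with probability at least $5/6$. In that case, a further $\lceil12\lambda\rceil+3$ queries eliminate all wrong candidates, except with probability at most $1/8$.

By averaging, every nonempty $S$ has a member that $q$ random queries distinguish from the rest of $S$ with probability at least $2/3$. So each $B_i$ is distinguished from all of $B_1,\dots,B_{i-1}$ with that probability. When this happens and $A=B_i$, the algorithm returns $A$. ∎

## 3 Main Result

In this section we prove Theorem 2 and deduce the upper bound of Theorem 1.

The idea is clearest over $\mathbb F_2$. If $s$ and $w$ are random vectors, then so is $s+w$. Thus $As+Aw$ has no more entropy than $As$. After we condition on a bounded number of earlier responses, $As$ and $Aw$ also share little information. Together, these facts say that responses have small doubling. Claim 1 then finds a subspace that accounts for at least half of their entropy. We pass to the quotient and repeat.

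Over $\mathbb R$, a sum of sign vectors is not a sign vector and can reveal more. We first construct a query distribution for which adding copies changes the entropy by only a constant factor. It is used only in the analysis.

Throughout, $A$ is a random linear map from $\mathbb K^n$ to a finite-dimensional space, and $\eta=H(Au\mid u)$. Suppose that $x=\sum_i\lambda_ix_i$ for fixed scalars $\lambda_i$, where the $x_i$ are jointly independent of $A$ but may depend on each other. Then
$$H(Ax\mid x)\le\sum_iH(Ax_i\mid x_i).\tag{3}$$

**Claim 3.** *For every integer $T\ge1$ there are a constant $k=k(T)$ and a distribution $\nu$ on $\mathbb K^n$ with the following property. Let $s_t$ be a sum of $t$ independent vectors from $\nu$, and put $g_t(A)=H(As_t\mid s_t)$. Then every $A$ satisfies*
$$\eta/2\le g_1(A)\le k\eta,\qquad g_1(A)/2\le g_t(A)\le4g_1(A)\quad(1\le t\le T).$$

*Proof.* Over $\mathbb F_2$, take $\nu$ uniform. Over $\mathbb R$, put $N=2\cdot T!$. Let $\nu$ have independent coordinates, each uniform on the $N$ odd integers in $(-N,N)$. We apply (3) four times.

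*First,* let $k=\lceil\log N\rceil$. Each odd integer in $(-2^k,2^k)$ has a unique expansion $\sum_{i<k}2^i\epsilon_i$ with $\epsilon_i=\pm1$, and negating the integer negates every digit. Since $\nu$ is symmetric, $x\sim\nu$ is a combination of $k$ vectors that are each uniform on $\{\pm1\}^n$. Hence $g_1\le k\eta$.

*Second,* let $c$ have independent, symmetric, integer coordinates in $[-T,T]$. We show that
$$H(Ac\mid c)\le2g_1.\tag{4}$$
Draw $x\sim\nu$, and independently draw each $a_j$ from the law of $|c_j|$. If $a_j=0$, put $x'_j=x_j$. Otherwise $2a_j$ divides $N$. Split the $N$ odd integers into consecutive groups of size $2a_j$, and let $x'_j$ be the image of $x_j$ when the two halves of its group are exchanged. Then $x'\sim\nu$, and $(x-x')/2$ has the law of $c$. This proves (4). Taking $c=u$ gives $\eta\le2g_1$.

*Third,* for odd $t\le T$, write $s_t=x+2Nc$, where $c$ is an integer vector and $x$ has odd coordinates in $(-N,N)$. Then $x\sim\nu$. The decomposition commutes with negation, so $c$ is as in (4). Hence $g_t\le3g_1$. For even $t$, we get $g_t\le g_{t-1}+g_1\le4g_1$.

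*Fourth,* let $x\sim\nu$ be independent of $s_{t-1}$. Both $s_{t-1}+x$ and $s_{t-1}-x$ have the law of $s_t$, and their difference is $2x$. Hence $g_1\le2g_t$. ∎

From now on, fix an integer $L\ge88(C_0+1)$, put $T=2^L$, and take $\nu$ from Claim 3.

**Claim 4.** *Let $g=g_1(A)$. There are a random variable $D$ and a subspace $W$ determined by $D$ such that*
$$I(A;D)=O(g),\qquad\mathbb E\dim W=O(g),\qquad\mathbb E_D\,g_1(A\bmod W\mid D)\le g/2.$$
*In the last expression, $g_1$ is evaluated on the conditional law of $A\bmod W$ given $D$.*

*Proof.* **Step 1: Reducing dependence.** We use a standard conditioning argument (compare [RT12]). A *batch* consists of $T$ independent vectors from $\nu$ and their images under $A$. Let $e_j$ be the entropy of the images in batch $j+1$, given its vectors and the first $j$ batches.

We have $0\le e_j\le Tg$, so $e_j-e_{j+1}\le g/L$ for some $j<LT$. Let $D_0$ consist of the first $j$ batches. Then $e_j-e_{j+1}$ is the mutual information between the images in two further batches, given their vectors and $D_0$.

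**Step 2: Choosing a scale.** Put $G_t=H(As_t\mid s_t,D_0)$. By Claim 3, $0\le G_t\le4g$ for $t\le T$. So one of the $L$ values $t=1,2,4,\dots,T/2$ satisfies
$$G_{2t}-G_t\le4g/L.$$
Fix this $t$, and let $s,s',w$ be independent copies of $s_t$. We can realize $s$ and $w$ as sums of vectors in two separate batches. Data processing then gives
$$\iota:=I(As;Aw\mid s,w,D_0)\le g/L.$$

**Step 3: Small Ruzsa distance.** This step adapts the proof of the entropic Balog–Szemerédi–Gowers lemma [Tao10; GGMT25]. Put $D_1=(D_0,w,Aw)$. Let $A'$ be a copy of $A$ that is conditionally independent of $A$ given $D_1$, with $s,s'$ independent of $(A,A',D_1)$. Since $A'w=Aw$,
$$\Delta:=As-A's'=A(s+w)-A'(s'+w).$$
So $\Delta$ is a function of $Y_1=(As,A's')$, and also a function of $Y_2=(A(s+w),A'(s'+w))$.

In the rest of this step, all entropies are conditioned on $(D_0,s,s',w)$. Submodularity gives
$$H(\Delta)+H(Y_1,Y_2)\le H(Y_1)+H(Y_2)\le2G_t+2G_{2t}.$$
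The pair $(Y_1,Y_2)$ carries the same information as $(Aw,As,A's')$. By conditional independence,
$$H(Y_1,Y_2)=G_t+2(G_t-\iota).$$
It follows that $H(\Delta\mid Aw)\le H(\Delta)\le2G_{2t}-G_t+2\iota$.

For fixed values of $D_1$ and $s$, let $X_s$ have the conditional law of $As$. Averaging over $D_1,s,s'$, we have $\mathbb EH(X_s)=G_t-\iota$, and
$$\mathbb E\,d[X_s;X_{s'}]=H(\Delta\mid Aw)-(G_t-\iota)\le2(G_{2t}-G_t)+3\iota\le11g/L.\tag{5}$$

**Step 4: One subspace for all queries.** Put $D=(D_1,s')$, and let $W$ be the subspace that Claim 1 provides for $X_{s'}$. Then $\mathbb E\dim W\le C_0G_t\le4C_0g$. The variable $D$ consists of independently drawn vectors and some of their images, so $I(A;D)\le(LT^2+4)g$.

For every $s$, the triangle inequality gives $d[X_{s'};X_{s'}]\le2d[X_s;X_{s'}]$. Combining this with (1) and Claim 1,
$$H(X_s\bmod W)\le H(X_{s'}\bmod W)+2d[X_s;X_{s'}]\le2(C_0+1)\,d[X_s;X_{s'}].$$
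Average this and use (5). Applying Claim 3 to each conditional law then gives
$$\mathbb E_D\,g_1(A\bmod W\mid D)\le2\,\mathbb E_D\,g_t(A\bmod W\mid D)\le44(C_0+1)g/L\le g/2.\qquad∎$$

*Proof of Theorem 2.* Put $g=g_1(A)\le k\eta$ and $W_0=\{0\}$. In round $j=0,1,\dots$, condition on all advice produced so far, and apply Claim 4 to $A\bmod W_j$ with fresh randomness. Let $W_{j+1}\supseteq W_j$ be the preimage of the resulting subspace.

At the start of round $j$, the expected value of $g_1$ is at most $2^{-j}g$. So this round adds $O(2^{-j}g)$ to the expected dimension. By the chain rule, it also adds $O(2^{-j}g)$ to the information that the advice carries about $A$. Both totals are $O(g)$, however many rounds we run.

Each standard basis vector is a multiple of the difference between $u$ and the vector obtained by flipping one coordinate of $u$. By (3) and Claim 3, every random linear map $B$ therefore satisfies
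$$H(B)\le2nH(Bu\mid u)\le4n\,g_1(B).$$
Stop after $j=\lceil\log(4n)\rceil$ rounds. The conditional entropy of $A\bmod W_j$ is then at most $g$. Append $A\bmod W_j$ to the advice, and take $W=W_j$. ∎

*Proof of the upper bound in Theorem 1.* Let $A$ be a random element of $\mathcal F$. Both $H(Au\mid u)$ and $H(A^{\mathsf T}u\mid u)$ are at most $h(A)$. Apply Theorem 2 to $A$ and to $A^{\mathsf T}$, obtaining $(D,U)$ and $(D',V)$. Draw $D$ and $D'$ independently given $A$, so that
$$I(A;D,D')\le I(A;D)+I(A;D')\le2Ch(A).$$
Given $(D,D')$, any two possible values of $A$ differ by a matrix with columns in $U$ and rows in $V$. The possible values thus form a subfamily of width at most $\dim U+\dim V$. Hence
$$H(A)\le I(A;D,D')+\rho(\mathcal F)\,\mathbb E[\dim U+\dim V]\le2C(1+\rho(\mathcal F))\,h(A).$$
Claim 2 completes the proof. ∎

## 4 Nonlinear Operators

We now work in the modular model. By Claim 2, it suffices to prove (2) with the appropriate $\lambda$.

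### 4.1 The Counting Bound Is Tight

Small $h(A)$ says that responses are predictable for an *average* query. The counting dimension concerns *every* query. We pass from one to the other by self-correction [BF90; BLR93].

*Proof of the upper bound in Theorem 3.* Fix a query $z$ and let $v$ be uniform. The points $z_t=z+tv$, for $t=1,\dots,p+1$, are each uniform. Every coordinate of a response is a polynomial of degree at most $p$ in the query. So interpolation gives constants $c_t$ such that
$$r_B(z)=\sum_{t=1}^{p+1}c_t\,r_B(z_t)\qquad\text{for all }B\in\mathcal F.\tag{6}$$
For matrices over $\mathbb F_2$, use $z_1=z+v$ and $z_2=v$ instead.

Let $A$ be a random element of $\mathcal F$, and let $\mu_{z'}$ be the law of $r_A(z')$. For $B$ in the support of $A$, define
$$\ell(B)=\mathbb E_{z'}\log\frac1{\mu_{z'}(r_B(z'))},$$
where $z'$ is uniform. Then $\mathbb E\,\ell(A)=h(A)$. Let $S_j$ be the set of $B$ with $\lceil\ell(B)\rceil=j$.

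We claim that $R(S_j)\le2^{(p+1)j}$. For any fixed $z$, consider the following experiment. Draw $v$, draw $Y_t\sim\mu_{z_t}$ independently, and output $\sum_tc_tY_t$. For $B\in S_j$, equation (6) and Jensen's inequality show that the output equals $r_B(z)$ with probability at least
$$\mathbb E_v\prod_t\mu_{z_t}(r_B(z_t))\ge2^{-(p+1)\ell(B)}\ge2^{-(p+1)j}.$$
At most $2^{(p+1)j}$ distinct values can be this likely, which proves the claim.

By Definition 1, $\log|S_j|\le\kappa(\mathcal F)(p+1)j$ whenever $S_j$ is nonempty. Put $J=\lceil\ell(A)\rceil$. A unary code shows that $H(J)\le\mathbb EJ+1\le h(A)+2$. Since $\kappa(\mathcal F)\ge1$,
$$H(A)\le H(J)+\kappa(\mathcal F)(p+1)\,\mathbb EJ\le(p+3)\,\kappa(\mathcal F)\,(h(A)+1).\qquad∎$$

### 4.2 The Growth Rate Bound

We show that an operator with predictable responses is determined by its restriction to a few coordinates. The tool is the classical conversion of a mistake bound into a compression scheme [FW95].

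**Claim 5.** *Let $\Phi=(\phi_1,\dots,\phi_N)$ be a random tuple of polynomials of degree at most $p$ over $\mathbb F_P$, where $P>2p$. Let $\zeta$ be a uniform point. There is a set $J\subseteq[N]$, determined by $\Phi$, such that*
$$\mathbb E|J|\le2H(\Phi(\zeta)\mid\zeta),$$
*and $\Phi$ is determined by $J$ and $(\phi_j)_{j\in J}$.*

*Proof.* Predict each $\phi_j$ by its most likely value given $\phi_1,\dots,\phi_{j-1}$, with a fixed rule for ties. Let $J$ be the set of indices at which the prediction is wrong. Rerunning the predictor reconstructs $\Phi$ from $J$ and $(\phi_j)_{j\in J}$.

Condition on $\phi_1,\dots,\phi_{j-1}$, and let $\theta$ be the probability of a mistake at $j$. Two independent copies of $\phi_j$ differ with probability at least $\theta$. So their values at $\zeta$ differ with probability at least $\theta/2$. The entropy of any variable is at least the probability that two independent copies of it differ. Therefore
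$$\tfrac12\Pr[j\in J]\le H\big(\phi_j(\zeta)\mid\zeta,\phi_1,\dots,\phi_{j-1}\big)\le H\big(\phi_j(\zeta)\mid\zeta,\phi_1(\zeta),\dots,\phi_{j-1}(\zeta)\big).$$
Sum over $j$ and use the chain rule. ∎

*Proof of the upper bound in Theorem 4.* Let $A$ be a random element of $\mathcal F$, and put $f(x,y)=\langle y,A(x)\rangle$. This polynomial has degree at most $p+1$, and its $2n$ variables correspond to the input and output coordinates of $A$. Up to the order of coordinates, $r_A(z)=\nabla f(z)$. Setting the variables outside a set $I$ to zero gives the polynomial of $A|_I$.

**Selecting coordinates.** Put $I_0=\emptyset$. For $k=0,\dots,p$, condition on $J_0,\dots,J_{k-1}$ and apply Claim 5 to the polynomials
$$\phi_j(z,v)=\partial_j\,\partial_v^{\,k}f(z),\qquad j\in[2n].$$
Here $v$ ranges over vectors supported on $I_k$, and $\partial_v$ is the derivative in direction $v$. These polynomials have total degree at most $p$ in $(z,v)$. Call the resulting set $J_k$, and put $I_{k+1}=I_k\cup J_k$.

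The vector $\Phi(z,v)$ is the $k$th derivative at $t=0$ of $t\mapsto\nabla f(z+tv)$. It is therefore determined by the responses at $z+tv$ for $t=0,\dots,p$. Each of these points is uniform and independent of $A$. Since conditioning reduces entropy, Claim 5 gives
$$\mathbb E|J_k|\le2(p+1)h(A).$$

**Reconstruction.** Put $I=I_{p+1}$. We claim that $J_0,\dots,J_p$ and $A|_I$ together determine $A$. Let $\mathcal D_k$ be the list of order-$k$ partial derivatives of $f$ with respect to variables in $I_k$. The members of $\mathcal D_{p+1}$ are constants, and they can be read from $A|_I$.

Suppose that $\mathcal D_{k+1}$ is known. It determines the stage-$k$ polynomials $\phi_j$ for $j\in J_k$, and hence, by Claim 5, for all $j$. The coefficient of $v^\alpha$ in $\phi_j$ is $(k!/\alpha!)\,\partial_j\partial^\alpha f$, and $k!/\alpha!$ is nonzero in $\mathbb F_P$. So we know the gradient of each member of $\mathcal D_k$. As $P>p+1$, this determines that member up to its constant term, which can be read from $A|_I$. Downward induction reaches $\mathcal D_0=\{f\}$.

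**Counting.** Each $J_k$ can be written with $|J_k|+1$ symbols from an alphabet of size $2n+1$. Given these sets, $A|_I$ has at most $2^{\gamma(\mathcal F)|I|}$ possible values. Thus
$$H(A)\le\big(2(p+1)^2h(A)+p+1\big)\log(2n+1)+2(p+1)^2\gamma(\mathcal F)\,h(A).$$
This is (2) with $\lambda=O(p^2(\gamma(\mathcal F)+\log n))$. ∎

## 5 Lower Bounds

The lower bounds in Theorems 1, 3 and 4 follow from the counting argument of [Ams+25a, Section 4].

*Proof of the lower bounds.* Let $S\subseteq\mathcal F$ with $|S|\ge2$, and let $A$ be uniform on $S$. Once its random bits are fixed, a $q$-query algorithm has at most $R(S)^q$ possible transcripts. It succeeds with probability at most $R(S)^q/|S|$. Since $R(S)\ge2$,
$$Q(\mathcal F)\ge\frac{\log|S|}{\log R(S)}-1.$$
This is the lower bound of Theorem 3.

For matrices, fix $B_0\in S$. Every $B\in S$ satisfies $Bx\in B_0x+U$ and $B^{\mathsf T}y\in B_0^{\mathsf T}y+V$. So the response is determined by a fixed set of $w(S)$ of its coordinates, each of which takes at most $2^b$ values. Hence $\log R(S)\le b\,w(S)$, which gives the lower bound of Theorem 1.

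For a hereditary family, take $S=\{A|_I:A\in\mathcal F\}$. Its responses vanish outside $|I|$ fixed coordinates, so $\log R(S)\le|I|\log P$. This gives the lower bound of Theorem 4. ∎

It remains to show that the factor $\log\log|\mathcal F|$ in Theorems 1 and 3 is needed. We use exterior multiplication, a standard example in the study of non-commutative rank [DM18].

**Theorem 5.** *There are arbitrarily large matrix families over $\mathbb F_2$ with $\rho(\mathcal F)\le1$, $\kappa(\mathcal F)=O(1)$ and*
$$Q(\mathcal F)\ge\tfrac12\log\log|\mathcal F|-2.$$

*Proof.* Let $a\ge4$ and $N=2a+1$. For $\omega\in\Lambda^a(\mathbb F_2^N)$, let $B_\omega$ be the matrix of $x\mapsto\omega\wedge x$, padded with zero columns to be square. Let $\mathcal F$ consist of these matrices. Then $\log|\mathcal F|=\binom Na\le2^{2a}$.

**Density.** Given $S\subseteq\mathcal F$, let $E$ be the span of the differences of the corresponding forms $\omega$. Then $\log|S|\le\dim E$, and the column space $U$ contains $\omega\wedge e_j$ for all $\omega\in E$ and $j\in[N]$.

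Order the monomials $e_I$ by the value of $\sum_{i\in I}2^i$. The dimension of a subspace equals the number of distinct leading monomials of its nonzero elements. If $e_I$ leads $\omega$ and $j\notin I$, then $e_{I\cup\{j\}}$ leads $\omega\wedge e_j$.

The containment graph between the $a$-subsets and the $(a+1)$-subsets of $[N]$ is regular. So any collection of $a$-subsets has at least as many neighbors as members. It follows that $\dim U\ge\dim E$, and hence $\rho(\mathcal F)\le1$.

For $A$ uniform on $S$, the proof of Theorem 1 now gives $\log|S|\le4Ch(A)\le4C\log R(S)$. So $\kappa(\mathcal F)=O(1)$.

**Hardness.** Fix a deterministic algorithm with $q=a-3$ queries, and fix one of its transcripts. The inputs that produce this transcript form a coset of
$$Z=\{\omega:\ \omega\wedge x_i=0\text{ and }B_\omega^{\mathsf T}y_i=0\text{ for all }i\le q\}.$$
Choose linearly independent $x'_1,\dots,x'_q$ whose span contains every $x_i$. The degree-$a$ multiples of $x'_1\wedge\dots\wedge x'_q$ satisfy all the conditions $\omega\wedge x_i=0$. They form a space of dimension $\binom{N-q}{a-q}=\binom{a+4}3$.

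The adjoint conditions are at most $qN=(a-3)(2a+1)$ linear equations, and this is less than $\binom{a+4}3$. So $Z\ne\{0\}$, and the algorithm succeeds on a uniform input with probability at most $1/2$. The same bound holds for randomized algorithms by averaging. Hence $Q(\mathcal F)\ge a-2$. ∎
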